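# Divergence and Self-Regularization of the Equidistant Discrete Inverse Laplace Transform for Compactly Supported Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic continuation of imaginary-time quantum Monte Carlo data amounts to inverting a two-sided Laplace transform. Hofmann, Chuna, Dornheim and Hecht bounded the condition number of its equidistant discretization and suggested that a low-dimensional grid is self-regularizing. We ask whether this discretization converges when the data are exact. We treat unconstrained weighted least squares with an even number $n$ of frequency intervals on $[-\mu,\mu]$, for spectra supported in this window.

For fixed $\mu$, the method diverges for **every** nonzero integrable spectrum. Its coefficients grow exponentially along a subsequence, at an explicit rate determined by the support. For symmetric sampling, it converges for all square-integrable spectra on a given interval if and only if $n\to\infty$ and $\mu$ is of order $\sqrt n$. Neither oversampling nor detailed balance changes these conclusions.

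For data errors of size $\delta$ and symmetric sampling, the best equidistant grid recovers compactly supported $H^r$ spectra with worst-case error of order $(\log\log(1/\delta)/\log(1/\delta))^{r/2}$. This is the square root of the optimal error, which a Gauss–Legendre grid attains.

## 1 Introduction

The analytic-continuation (AC) problem is to recover a real spectrum $f$ from samples of

$$F(s)=\int_{\mathbb R}e^{-st}f(t)\,dt,\qquad 0\le s\le\beta,$$

where $\beta>0$ is the inverse temperature. Equilibrium spectra satisfy detailed balance, $f(-t)=e^{-\beta t}f(t)$.

Hofmann et al. [1] discretize this equation on equidistant grids, with and without detailed balance, and bound the condition numbers of the resulting matrices. They identify a low-dimensional regime and propose to regard such a discretization as a form of self-regularization.

A condition number describes how the discrete solution reacts to a change in the data. It does not say whether that solution is close to $f$. The true spectrum does not live on the grid, so its transform contains a discretization error that the inversion may amplify. We therefore ask: *for which grids does the discrete solution approach $f$ when there is no noise at all?*

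For spectra supported inside the frequency window, the answer is governed by the product of the cutoff $\mu$ and the spacing $h$. If $\mu h$ is small, a Runge phenomenon appears. If $\mu h$ is large, spurious weight appears far outside the support. Convergence for all such spectra requires the cutoff to grow like $1/h$, although the spectrum vanishes on almost all of the resulting grid.

Section 2 derives an exact formula for the response to a single peak. Section 3 proves divergence at fixed cutoff, and Section 4 characterizes convergence for a growing cutoff. Section 5 treats noisy data, and Section 6 concludes. The longer proofs are in the appendices.

### 1.1 Mathematical presentation of the discrete problem

Let $n=2m\ge2$ and $\mu>0$, and set

$$h=\frac{\mu}{m},\qquad t_j=jh\quad(|j|\le m),\qquad \gamma=\mu h=\frac{2\mu^2}{n}.$$

**Definition.** A *design* consists of at least $n+1$ distinct points $s_i\in[0,\beta]$ with weights $v_i>0$. It is *symmetric* if points and weights are invariant under $s\mapsto\beta-s$. With $R_{i,j}=e^{-s_it_j}$, the *discrete solution* $\boldsymbol\alpha$ for data $\mathbf y$ is the minimizer of

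$$\sum_i v_i\,\big|(\mathbf R\boldsymbol\alpha)_i-y_i\big|^2 .$$

The minimizer is unique because $\mathbf R$ is a row-scaled Vandermonde matrix. Equidistant samples with equal weights give the system of [1], read in the least-squares sense.

The coefficient $\alpha_j$ is meant to approximate $hf(t_j)$. Writing $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, we define the reconstruction

$$\mathcal S\mathbf y(t)=\sum_{j}\frac{\alpha_j}{h}\operatorname{sinc}\frac{t-t_j}{h},\qquad \|\mathcal S\mathbf y\|_2^2=\frac1h\sum_j\alpha_j^2 .$$

For exact data $y_i=F(s_i)$ we denote it by $\mathcal Pf$.

### 1.2 Related work

Regularization by discretization goes back to Natterer [2], and Seidman [3] showed by example that least-squares projection can fail for exact data. See [4] for general convergence criteria. Ghanem and Koch [5] observed numerically that enlarging the cutoff of a uniform grid creates spurious peaks in the average spectrum method, which is a different, positivity-constrained estimator. Gaussian quadrature has been used for Laplace inversion since [6], recently in [7]. Sharp rates for related Vandermonde matrices [8] concern conditioning only.

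The closest mathematical results are on Newton–Cotes quadrature. Uspensky [9] found the asymptotics of the Cotes numbers, and Pólya [10] proved that the rules can diverge. Bloom, Lubinsky and Stahl [11] restricted the node distributions of convergent interpolatory rules for weights that fill the interval. Square-root laws for equispaced points are familiar from Platte, Trefethen and Kuijlaars [12].

We know of no earlier convergence criterion for the discretization of [1]. We also know of no divergence theorem covering every weight function, of any sign and support, even in the Newton–Cotes case.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mu,\ h$ | cutoff, spacing | $\gamma$ | product $\mu h$ |
| $n=2m$ | number of intervals | $a$ | support radius |
| $\ell_j$ | resolution function | $\mathcal P$ | exact-data reconstruction |
| $\delta$ | noise level | $r$ | Sobolev order |

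## 2 Resolution functions of the discrete AC problem

Let $\ell_j(t)$ be the coefficient $\alpha_j$ obtained from the data $y_i=e^{-s_it}$ of a unit peak at $t$. By linearity, exact data give

$$\alpha_j=\int\ell_j(t)f(t)\,dt .$$

We first compute $\ell_j$ and then examine the effect of detailed balance.

### 2.1 An exact formula

We use a formula of Jacobi [13]. For a matrix $\mathbf A$ of full column rank, the weighted least-squares solution is

$$\sum_I\pi_I\,\mathbf A_I^{-1}\mathbf y_I,\qquad \pi_I\propto\det(\mathbf A_I)^2\prod_{i\in I}v_i,\qquad\sum_I\pi_I=1, \tag{1}$$

where $I$ runs over the row sets of nonsingular square submatrices.

Draw $I$ with the probabilities (1) for $\mathbf A=\mathbf R$. Given $I$, draw independent variables $\theta_i$, $i\in I$, with the Fermi distribution

$$\mathbb P(\theta_i>\theta)=\frac1{1+e^{h(\theta+s_i)}},$$

and sort them as $\Theta_{-m}\le\dots\le\Theta_m$. Put $M_j(u)=\mathbb E\,e^{u\Theta_j}$ and

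$$V(t)=\log\frac{\Gamma(m+1+t/h)\,\Gamma(m+1-t/h)}{m!^2}=-\sum_{k>m}\log\Big(1-\frac{t^2}{k^2h^2}\Big).$$

**Theorem 1.** *For every design, $|j|\le m$ and real $|t|<\mu+h$,*

$$\ell_j(t)=\operatorname{sinc}\Big(\frac{t-t_j}{h}\Big)\,M_j(t-t_j), \tag{2}$$

$$\big|\log M_j(t-t_j)-V(t)+V(t_j)\big|\le\beta\,|t-t_j|. \tag{3}$$

*Proof.* Fix $I$, put $z_i=e^{-hs_i}$, and multiply row $i$ by $z_i^m$. The square system then asks for the polynomial of degree at most $n$ that interpolates $z^{m+t/h}$ at the $z_i$. Proposition 10, with $X_i=e^{h\theta_i}$, gives (2) conditionally on $I$. Averaging by (1) gives (2).

The variables $\theta_i+s_i$ are independent and identically distributed. Their order statistics $\Theta_j^0$ satisfy $0\le\Theta^0_j-\Theta_j\le\beta$. Moreover, $1/(1+e^{-h\Theta_j^0})$ has the beta distribution with parameters $m+j+1$ and $m-j+1$. The beta integral gives $\mathbb E\,e^{(t-t_j)\Theta_j^0}=e^{V(t)-V(t_j)}$, and (3) follows. ∎

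The function $V$ is a power series in $t^2$ with positive coefficients. The first coefficient is at least $1/(h^2(m+1))\ge1/(2\gamma)$, and $V(\mu)=\log\binom{2m}m\le2m$. Hence

$$V(t)-V(t')\ge\frac{t^2-t'^2}{2\gamma},\qquad V(t)\le\frac{2t^2}{\gamma}\qquad(|t'|\le|t|\le\mu). \tag{4}$$

### 2.2 Enforcing detailed balance

The detailed-balanced scheme of [1] fits samples in $[0,\beta/2]$ by the columns

$$e^{-st_j}+e^{-(\beta-s)t_j}=2e^{-\beta t_j/2}\cosh(\sigma t_j),\qquad \sigma=\tfrac\beta2-s,\quad 0\le j\le m.$$

Mirroring its samples and data, and splitting each weight equally between $s$ and $\beta-s$, gives a symmetric design with symmetric data.

**Proposition 2.** *For a symmetric design and symmetric data, $\alpha_{-j}=e^{-\beta t_j}\alpha_j$. The detailed-balanced scheme returns $(\alpha_0/2,\alpha_1,\dots,\alpha_m)$.*

*Proof.* Replacing each $\alpha_{-j}$ by $e^{-\beta t_j}\alpha_j$ reflects the fitted function about $\beta/2$ and preserves the cost. The unique minimizer is therefore invariant. On invariant vectors the two costs coincide. ∎

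Thus enforcing detailed balance has no effect on exact data from an equilibrium spectrum, and the results below cover both schemes.

To prove lower bounds for equilibrium spectra, we must exclude cancellation in the response $\ell_j^{\rm db}(t)=\ell_j(t)+e^{-\beta t}\ell_j(-t)$.

**Proposition 3.** *Let the design be symmetric, $1\le j\le m$, $0<\tau=t/h<j$ and $b=\beta h/2$. Put $k(y)=\lfloor(m+1)\sinh y/(\cosh y+\cosh b)\rfloor$. Then*

$$(-1)^{j+1}\sin(\pi\tau)\,\ell_j^{\rm db}(t)\ge\frac{\sin^2\pi\tau}{2\pi}\int_0^\infty e^{(b-y)(j-\tau)}\big(1-e^{-2\tau y}\big)\big(1-e^{-2y(k(y)-j)}\big)_+\,dy. \tag{5}$$

*Proof.* By Proposition 2, $\ell_j^{\rm db}(t)=e^{b(j-\tau)}c_j$, where $\sum_{l=0}^mc_l\cosh(\sigma t_l)$ is the least-squares fit of $\cosh(\sigma t)$. By (1), it suffices to treat interpolation at $m+1$ distinct points $\sigma_i\in[0,\beta/2]$. By continuity we may assume that they are positive.

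Then $\sum_lc_l(z^{m+l}+z^{m-l})$ interpolates $z^{m+\tau}+z^{m-\tau}$ at the $2m+2$ points $e^{\pm h\sigma_i}$. Formula (15), with $x=e^y$, gives

$$c_j=(-1)^{j+1}\frac{\sin\pi\tau}{\pi}\int_{\mathbb R}2\sinh(\tau y)\,e^{-jy}\,\mathbb P(K_y\ge j)\,dy,$$

where $K_y=\#\{i:X_i\le e^y\}-(m+1)$.

Pair each node with its reciprocal. Then $K_y$ is a sum of $m+1$ independent variables taking the values $-1,0,1$ with probabilities proportional to $e^{-y}$, $2\cosh(h\sigma_i)$, $e^y$. Consequently $\mathbb P(K_{-y}=l)=e^{-2ly}\,\mathbb P(K_y=l)$, and the integral equals

$$\int_0^\infty2\sinh(\tau y)\,e^{-jy}\;\mathbb E\big(1-e^{-2y(K_y-j)}\big)_+\,dy .$$

For $y>0$ we have $\mathbb EK_y=\sum_i\sinh y/(\cosh y+\cosh h\sigma_i)\ge k(y)$. A sum of independent Bernoulli variables is at least the integer part of its mean with probability at least $1/2$ [14]. Hence $\mathbb P(K_y\ge k(y))\ge1/2$, which proves (5). ∎

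This already shows that the low-dimensional regime of [1] is not free of exponential amplification.

**Corollary 4.** *Let $n\ge18$ be even and $n+1\le\beta\mu/(2e)$. For every symmetric design, the exact data of the peak pair $\delta_{h/2}+e^{-\beta h/2}\delta_{-h/2}$ give $\max_j|\alpha_j|\ge e^{n/10}/200$.*

*Proof.* Here $b>2e$. For $b-\frac43\le y\le b-1$,

$$\frac{\sinh y}{\cosh y+\cosh b}\ge\frac{\tanh y}{1+e^{4/3}}>\frac15 .$$

Take $\tau=1/2$ and $j=\lfloor(m+1)/5\rfloor-1$, so that $j\ge1$, $j\ge(m-8)/5$ and $k(y)-j\ge1$. Restricting (5) to this interval gives $|\alpha_j|\ge0.98\,e^{j-1/2}/(6\pi)\ge e^{n/10}/200$. ∎

## 3 Divergence of the discrete AC problem at fixed cutoff

We now refine the grid while keeping $\mu$ fixed. For $0\le x\le1$, let

$$\psi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]=\sup_{p\ge0}\,(xp-\log\cosh p).$$

This function is positive for $x>0$, and $\psi(1)=\log2$.

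**Theorem 5.** *Fix $\beta,\mu>0$. Let $f\in L^1(\mathbb R)$ be real and nonzero, with $a=\max\{|t|:t\in\operatorname{supp}f\}\le\mu$. For each even $n$, choose any design, and let $\boldsymbol\alpha^{(n)}$ be the discrete solution for exact data. Then*

$$\limsup_{n\to\infty}\frac1n\log\|\boldsymbol\alpha^{(n)}\|_1=\psi\Big(\frac a\mu\Big)>0 .$$

*Proof.* See Appendix A. ∎

The theorem has no exceptional spectra. Smoothness, positivity and detailed balance of $f$ do not help, and neither does a design chosen with knowledge of $f$. In particular, $\mathcal Pf$ is unbounded in $L^2$, and the measures $\sum_j\alpha_j\delta_{t_j}$ do not converge weakly.

The proof also applies when all samples coalesce at $s=0$. The $\alpha_j$ are then the Newton–Cotes weights for the weight function $f$, so these weights obey the same law.

## 4 Convergence of the discrete AC problem with a growing cutoff

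Since $\psi(x)\sim x^2/2$ for small $x$, Theorem 5 suggests letting $\mu$ grow like $\sqrt n$. We show that slower and faster growth both fail.

Fix $a>0$ and an integer $r\ge0$. Let $B_r$ be the set of real $f$ supported in $[-a,a]$ with $\|f\|_{H^r(\mathbb R)}\le1$. Let $B_r^{\rm db}$ be the subset satisfying detailed balance.

**Theorem 6.** *There are $h_0,c,C>0$, depending only on $a,\beta,r$, such that for $h\le h_0$ the following hold.*

1. *If $\mu\ge2a$, then for every design*
$$\sup_{f\in B_r}\|\mathcal Pf-f\|_2\le C\,h^r\exp\big(C(\gamma+\gamma^{-1})\big).$$
2. *If $\mu\ge a$, then for every symmetric design*
$$\sup_{f\in B_r^{\rm db}}\|\mathcal Pf-f\|_2\ge c\,h^r\exp\big(c(\gamma+\gamma^{-1})\big).$$

*Proof.* See Appendix B. ∎

The term $\gamma^{-1}$ comes from the growth of $V$ across the support and is the Runge effect. The term $\gamma$ is thermal. It comes from coefficients at frequencies of order $\beta\gamma$, where $f$ vanishes once $\gamma$ is large.

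**Corollary 7.** *Consider a sequence of grids with $\mu_k\ge a$, even $n_k$ and symmetric designs. The following are equivalent.*

1. *$\mathcal P_kf\to f$ in $L^2$ for every real $f\in L^2$ supported in $[-a,a]$.*
2. *This holds for every such $f$ that is nonnegative and satisfies detailed balance.*
3. *$n_k\to\infty$, and $\mu_k/\sqrt{n_k}$ is bounded above and bounded away from zero.*

*Proof.* Condition 3 says that $h_k\to0$ and that $\gamma_k+\gamma_k^{-1}$ is bounded. It implies $\mu_k\to\infty$. By Theorem 6, the $\mathcal P_k$ are then uniformly bounded and converge on a dense subspace, which gives 1. Clearly 1 implies 2.

Assume 2. Splitting into positive and negative parts gives convergence for all detailed-balanced $f$ supported in $[-a,a]$. The function $\mathcal P_kf$ is band-limited to $[-\pi/h_k,\pi/h_k]$, while a nonzero $f$ of compact support is not band-limited. Hence $h_k\to0$. The uniform boundedness principle and the lower bound with $r=0$ now bound $\gamma_k+\gamma_k^{-1}$. ∎

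## 5 Self-regularization with noisy data

A convergent grid resolves the scale $h\asymp n^{-1/2}$, but it amplifies noise like a system with $n$ unknowns. We now quantify the resulting loss.

Let $r\ge1$, and define

$$e(\delta)=\sup\Big\{\|\mathcal S\mathbf y-f\|_2:\ f\in B_r,\ \max_i|y_i-F(s_i)|\le\delta\Big\},\qquad\Lambda=\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$

Define $e^{\rm db}(\delta)$ in the same way, with $f\in B_r^{\rm db}$ and symmetric data.

**Theorem 8.** *There are $c,C>0$, depending only on $a,\beta,r$, such that for all sufficiently small $\delta$,*

$$c\,\Lambda^{-r/2}\le\inf e^{\rm db}(\delta)\le\inf e(\delta)\le C\,\Lambda^{-r/2}.$$

*The infima run over all $\mu\ge a$, all even $n$ and all symmetric designs. The upper bound is attained with $\mu h=1$, a suitable $n\asymp\Lambda$, and $n+1$ equidistant samples.*

*Proof.* See Appendix C. ∎

The loss is caused by the frequency grid. Keep the samples $s_i=i\beta/n$, but let $t_0,\dots,t_n$ be the Gauss–Legendre nodes of $[-a,a]$, with weights $w_j$. Solve $\mathbf R\boldsymbol\alpha=\mathbf y$, and reconstruct $f$ on $[-a,a]$ as the polynomial $p$ of degree at most $n$ with $p(t_j)=\alpha_j/w_j$.

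**Proposition 9.** *For $r\ge1$ and exact data, $\|p-f\|_{L^2(-a,a)}\le Cn^{-r}$ on $B_r$. For small noise level $\delta$ and a suitable $n\asymp\Lambda$, the worst-case error on $B_r$ is at most $C\Lambda^{-r}$. Every method whatsoever has worst-case error at least $c\Lambda^{-r}$ on $B_r^{\rm db}$.*

*Proof.* See Appendix C. ∎

The last assertion is a standard moment argument, included for comparison.

## 6 Conclusion

For compactly supported spectra, the equidistant discretization is self-regularizing only in the scaling $\mu\asymp\sqrt n$. At a fixed cutoff it fails for every nonzero integrable spectrum in the window, even without noise. With the best choice of parameters it reaches the square root of the optimal accuracy. Detailed balance improves the condition number, as found in [1], but leaves these conclusions unchanged. Gauss–Legendre frequencies remove the loss.

Our results concern unconstrained least squares with diagonal weights. They do not cover positivity constraints, penalty terms or spectra with unbounded support. We have not optimized the constants in Corollary 4 or Theorem 6.

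## Appendix A. Proof: Divergence at fixed cutoff

Write $x=a/\mu$ and $\psi=\psi(x)$. Theorem 1 gives $|\alpha_j|\le\|f\|_1e^{V(a)+2\beta\mu}$, and Stirling's formula gives $V(a)=n\psi+O(\log n)$. This proves the upper bound.

For the lower bound, suppose that for some $0<\varepsilon<\psi/2$,

$$\|\boldsymbol\alpha^{(n)}\|_1\le e^{n(\psi-2\varepsilon)}\quad\text{for all large even }n. \tag{6}$$

We will deduce that $F$ grows too slowly along a ray. Constants $C$ are independent of $n$.

**Step 1: zeros of the residual.** Let $E(s)=F(s)-\sum_j\alpha_je^{-st_j}$. The normal equations say that $\sum_iv_iE(s_i)u(s_i)=0$ whenever $u(s)=e^{\mu s}q(e^{-hs})$ with $q$ a polynomial of degree at most $n$.

Suppose $E$ had at most $n$ distinct zeros in $[0,\beta]$. Choose $u$ with simple zeros exactly at the sign changes of $E$. Then $Eu$ has constant sign and is nonzero at some sample, a contradiction. Hence $E$ has distinct zeros $\zeta_0,\dots,\zeta_n\in[0,\beta]$.

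Define

$$D(w)=\prod_{i=0}^n2\sinh\frac{w-h\zeta_i}2,\qquad G(w)=\frac{E(w/h)}{D(w)} .$$

For each $n$, the function $G$ is holomorphic and bounded on $|\operatorname{Im}w|\le3\pi/2$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, and $\sum_ih\zeta_i/2\le2\beta\mu$, we have

$$e^{-2\beta\mu}\le\frac{|D(y\pm i\pi)|}{|2\cosh(y/2)|^{n+1}}\le e^{2\beta\mu}\qquad(|\operatorname{Im}y|\le\pi/2). \tag{7}$$

**Step 2: a bound that does not involve the coefficients.** The sum $\sum_j\alpha_je^{-jw}$ has period $2\pi i$, and $D(w+2\pi i)=-D(w)$. Therefore

$$J(y):=G(y+i\pi)+G(y-i\pi)=\frac{\Delta_m(y/h)}{D(y+i\pi)}, \tag{8}$$

where

$$\Delta_m(s)=F(s+i\pi m/\mu)-F(s-i\pi m/\mu).$$

Let $0<\nu\le1/2$ with $\nu^2\le\varepsilon/2$, and put $B=2^{-n}e^{n\psi}$. Set $\omega=\nu^2$ if $x<1$, and $\omega=0$ if $x=1$. We claim that

$$|J(y)|\le CBe^{n\omega}\qquad(|\operatorname{Im}y|\le2\nu).$$

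Write $y/2=p+iq$, so that $|q|\le\nu$. Then $|\Delta_m(y/h)|\le2\|f\|_1e^{nx|p|}$. For $x<1$, the claim follows from (7), the variational formula for $\psi$, and

$$|\cosh(p+iq)|\ge\cosh p\,\cos q\ge e^{-\nu^2}\cosh p .$$

For $x=1$, use instead $|2\cosh(p+iq)|^2=e^{2p}+e^{-2p}+2\cos2q\ge e^{2|p|}$.

Integrate $G(\zeta)/\sinh((\zeta-w)/2)$ around the strip $|\operatorname{Im}\zeta\mp2\nu|<\pi$. For $w$ in that strip, the residue theorem gives

$$G(w)=\frac1{4\pi}\int_{\mathbb R\pm2i\nu}\frac{J(y)}{\cosh((y-w)/2)}\,dy .$$

Choose the sign to be that of $\operatorname{Im}w$. We obtain

$$|G(w)|\le C_\nu Be^{n\omega}\qquad(|\operatorname{Im}w|\le\pi+\nu). \tag{9}$$

**Step 3: improvement from small coefficients.** Consider the boundary segments $|\operatorname{Re}w|\le\varepsilon$, $\operatorname{Im}w=\pm(\pi+\nu)$. There (6) and (7) give

$$|E(w/h)|\le Ce^{n(\psi-3\varepsilon/2)},\qquad|D(w)|\ge C^{-1}2^ne^{-n\nu^2}.$$

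Hence $|G|\le CBe^{-n\varepsilon}$ on these segments.

For a strip of half-width $d$, the Poisson kernel from $p+iq$ to the point $\xi+id$ is

$$\frac1{4d}\,\frac{\cos(\pi q/2d)}{\cosh(\pi(p-\xi)/2d)-\sin(\pi q/2d)} .$$

Take $d=\pi+\nu$. Seen from a point with $|\operatorname{Im}w|\le\pi+\nu/2$, the segments have harmonic measure at least $c_0\varepsilon\nu e^{-|\operatorname{Re}w|/2}$, where $c_0>0$ is absolute. The two-constants theorem and (9) yield, at such points,

$$|G(w)|\le C_\nu B\exp\big(n\omega-nc_0\varepsilon^2\nu e^{-|\operatorname{Re}w|/2}\big).$$

Insert this into (8) and use (7). For $|\operatorname{Im}y|\le\nu/2$ and $p=|\operatorname{Re}y|/2$,

$$|\Delta_m(y/h)|\le C_\nu\cosh(p)\,e^{nxp+n\Phi(p)},$$

$$\Phi(p)=\psi+\log\cosh p-xp+\omega-c_0\varepsilon^2\nu e^{-p}.$$

We can arrange $\Phi(p_*)<0$ for some $p_*>0$:

- If $x<1$, take $p_*=\operatorname{artanh}x$. The first three terms cancel, and $\nu^2-c_0\varepsilon^2\nu e^{-p_*}<0$ for small $\nu$.
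- If $x=1$, then $\Phi(p)=\log(1+e^{-2p})-c_0\varepsilon^2\nu e^{-p}$, which is negative for large $p$.

By continuity, there are $\eta,\rho>0$ such that, for all large $m$ and both signs,

$$|\Delta_m(s)|\le e^{a|\operatorname{Re}s|-\eta m}\qquad\text{whenever }|s\mp2p_*m/\mu|\le\rho m. \tag{10}$$

**Step 4: comparing consecutive grids.** Let $F_1$ be the Laplace transform of $f_1(t)=(e^{-2\pi it/\mu}-1)f(t)$. Then

$$F_1(s+i\pi m/\mu)=\Delta_{m+1}(s+i\pi/\mu)-\Delta_m(s).$$

By (10), for large $m$ we have $|F_1(z)|\le2e^{a|\operatorname{Re}z|-\eta m}$ on the discs of radius $\rho m/2$ centered at $m(\pm2p_*+i\pi)/\mu$. These discs cover all but a bounded part of two rays, one in the right half-plane and one in the left. Along both rays,

$$\limsup_{R\to\infty}R^{-1}\log|F_1(Re^{i\vartheta})|<a|\cos\vartheta| .$$

For the Laplace transform of a nonzero integrable function $f_1$ of compact support, this upper limit equals $\max\{-t\cos\vartheta:t\in\operatorname{supp}f_1\}$ for every $\vartheta$ [15, Chapter 6]. The multiplier defining $f_1$ has isolated zeros, so $\operatorname{supp}f_1=\operatorname{supp}f$. This set contains $a$ or $-a$, so the upper limit equals $a|\cos\vartheta|$ on one of the two rays. This contradiction refutes (6). ∎

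## Appendix B. Proof: Error bounds for a growing cutoff

Constants depend only on $a,\beta,r$. We take $h_0\le\min\{1,1/(2\beta)\}$ and decrease it as needed. Let $\Pi$ be the orthogonal projection onto functions band-limited to $[-\pi/h,\pi/h]$.

**Upper bound.** We have $\|f-\Pi f\|_2\le h^r$ on $B_r$. For $|j|>m$, set $t_j=jh$, $\alpha_j=0$ and $M_j=0$. The sampling theorem and (2) give

$$\|\mathcal Pf-\Pi f\|_2^2=h\sum_{j\in\mathbb Z}\epsilon_j^2,\qquad\epsilon_j=\frac{(-1)^j}{\pi}\int\sin(\pi t/h)\,g_j(t)f(t)\,dt,$$

where

$$g_j(t)=\frac{M_j(t-t_j)-1}{t-t_j}.$$

The function $M_j(t-t_j)$ is holomorphic for $|\operatorname{Re}t|<\mu+h$, and $|M_j(u)|\le M_j(\operatorname{Re}u)$. For complex $|t|\le2a\le\mu$, estimates (3) and (4) give

$$|M_j(t-t_j)|\le\exp\Big(\frac{8a^2}\gamma+2\beta a+\beta|t_j|-\frac{t_j^2}{2\gamma}\Big)\le A:=\exp\Big(\frac{8a^2}{\gamma}+2\beta a+\frac{\beta^2\gamma}2\Big).$$

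Each $g_j$ is holomorphic on $|t|\le2a$, because $M_j(0)=1$ for $|j|\le m$ and $|t_j|>2a$ otherwise. One of the circles $|t|=2a$ and $|t|=3a/2$ has distance at least $(a+|t_j|)/11$ from $t_j$. The maximum principle and Cauchy's estimates therefore give

$$|g_j^{(k)}(t)|\le\frac{CA}{a+|t_j|}\qquad(-a\le t\le a,\ 0\le k\le r).$$

Integrating by parts $r$ times yields $|\epsilon_j|\le CAh^r/(a+|t_j|)$. Since $h\sum_j(a+|t_j|)^{-2}\le C$, the upper bound follows.

**Lower bound.** Fix a nonzero, nonnegative $\chi\in C_c^\infty(3a/4,a)$. For $l=1,2$, put

$$f_l(t)=h^r\sin(l\pi t/h)\,\chi(t)\qquad(t>0),$$

and extend by detailed balance. Then $\|f_l\|_{H^r}\le C$ and $\|f_l\|_2\asymp h^r$.

The Fourier transform of $f_2$ concentrates at $\pm2\pi/h$, so $\|\Pi f_2\|_2=o(h^r)$. Since $\mathcal Pf_2$ lies in the range of $\Pi$,

$$\|\mathcal Pf_2-f_2\|_2\ge ch^r. \tag{11}$$

Now consider $f_1$, for which $\alpha_j=\int_0^a\ell_j^{\rm db}f_1\,dt$.

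*The Runge effect.* Let $|t_j|\le a/2$ and $t\in\operatorname{supp}\chi$. By (2), both $\ell_j(t)$ and $\ell_j(-t)$ have the sign of $(-1)^j\sin(\pi t/h)$. By (3) and (4), $M_j(t-t_j)\ge ce^{5a^2/(32\gamma)}$. Hence $|\alpha_j|\ge ch^{r+1}e^{5a^2/(32\gamma)}$. There are at least $c/h$ such indices, so

$$\|\mathcal Pf_1\|_2\ge ch^re^{5a^2/(32\gamma)}. \tag{12}$$

*The thermal effect.* Let $\gamma\ge\gamma_1$, where $\gamma_1$ is so large that $\beta^2\gamma_1\ge56$ and $\beta\gamma_1/28\ge a+2$. Consider the nodes with

$$\beta\gamma/28-2\le t_j\le\beta\gamma/28-1.$$

They satisfy $t_j\ge a$ and $j\le mb/14-1$, where $b=\beta h/2\le1$.

Restrict the integral in (5) to $b/2\le y\le3b/4$. There $k(y)\ge mb/7-1$, so

$$2y(k(y)-j)\ge\frac{mb^2}{14}=\frac{\beta^2\gamma}{56}\ge1 .$$

Also $(b-y)(j-\tau)\ge\beta(t_j-t)/8$ and $2\tau y\ge\beta t/2$. For $t\in\operatorname{supp}\chi$, Proposition 3 thus gives

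$$(-1)^{j+1}\sin(\pi t/h)\,\ell_j^{\rm db}(t)\ge ch\sin^2(\pi t/h)\,e^{\beta t_j/8}.$$

Hence $|\alpha_j|\ge ch^{r+1}e^{\beta^2\gamma/224}$ for at least $c/h$ indices, and

$$\|\mathcal Pf_1\|_2\ge ch^re^{\beta^2\gamma/224}. \tag{13}$$

Use (12) for $\gamma\le\gamma_1$ and (13) for $\gamma\ge\gamma_1$. Together with $\|f_1\|_2\le Ch^r$ and (11), they bound the worst-case error below by

$$ch^r\max\big\{1,\ ce^{c(\gamma+1/\gamma)}-C\big\}.$$

This proves the assertion after decreasing $c$. ∎

## Appendix C. Proof: Rates for noisy data

**Theorem 8, upper bound.** Take $\gamma=1$, so that $\mu=\sqrt{n/2}$ and $h=\sqrt{2/n}$, and take $s_i=i\beta/n$. Theorem 6 and Proposition 11 give

$$e(\delta)\le Cn^{-r/2}+\delta e^{Cn\log n}.$$

For $n=2\lfloor c\Lambda\rfloor$ with small $c$, the second term is at most $\delta^{1/2}$.

**Theorem 8, lower bound.** Write $e=e^{\rm db}(\delta)$. If $h>h_0$, then $e$ is bounded below by the positive distance of a fixed nonzero $f\in B_r^{\rm db}$ from the functions band-limited to $[-\pi/h_0,\pi/h_0]$. We may therefore assume $h\le h_0$ and $e\le1$.

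Since $e^{c/\gamma}\ge c'\max\{1,\gamma^{-r/2}\}$ and $h^2/\gamma=2/n$, Theorem 6 gives

$$e\ge c\max\{h^r,n^{-r/2}\}. \tag{14}$$

Next take $f=0$ and the symmetric data

$$y_i=\delta\,(\beta h)^{-n}\Big(2\sinh\frac{h(\beta/2-s_i)}2\Big)^n,$$

a centered form of the binomial test vector in [1]. They satisfy $|y_i|\le\delta$. By the binomial theorem they lie in the range of $\mathbf R$, with $|\alpha_0|=\delta(\beta h)^{-n}\binom nm$. Thus $e\le1$ forces

$$n\log\frac1{\beta h}\le\log\frac1\delta .$$

Either $h\ge\Lambda^{-1/2}$, or this inequality gives $n\le3\Lambda$ for small $\delta$. In both cases (14) yields $e\ge c\Lambda^{-r/2}$. ∎

**Proposition 9, upper bounds.** Rescale to $a=1$. Let $L_j$ be the Lagrange polynomials of the nodes, and let $\phi(z)=(1-e^{-z})/z$. Formula (16) reads $\ell_j=L_jm_j$, where

$$m_j(t)=\prod_{k\ne j}\frac{\phi(\beta(t-t_k)/n)}{\phi(\beta(t_j-t_k)/n)} .$$

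We have $|\phi(z)|\le e^{|z|}$ for complex $z$, and $\phi(z)\ge e^{-|z|}$ for real $z$. So the entire functions $m_j$ are uniformly bounded on $|t|\le2$, and $m_j(t_j)=1$. Hence $g_j=(m_j-1)/(t-t_j)$ has derivatives up to order $r$ bounded on $[-1,1]$, uniformly in $j$ and $n$.

Let $Q$ be the orthogonal projection in $L^2(-1,1)$ onto polynomials of degree at most $n$, and let $P_{n+1}$ be the Legendre polynomial. Exactness of Gauss quadrature gives

$$\alpha_j=w_j(Qf)(t_j)+\frac1{P_{n+1}'(t_j)}\int_{-1}^1P_{n+1}\,g_jf\,dt .$$

Using $w_jP'_{n+1}(t_j)^2=2/(1-t_j^2)$ and $\|P_{n+1}\|_2^2=2/(2n+3)$, we obtain

$$\|p-Qf\|_2^2=\sum_j\frac{1-t_j^2}2\Big|\int_{-1}^1P_{n+1}\,g_jf\,dt\Big|^2\le\max_j\|g_jf-Q(g_jf)\|_2^2 .$$

The Jackson estimate $\|g-Qg\|_2\le Cn^{-r}\|g\|_{H^r}$ now gives $\|p-f\|_2\le Cn^{-r}$.

The weights and the node gaps are at least $cn^{-2}$ [16]. By Proposition 11, noise therefore adds at most $\delta e^{Cn\log n}$. Choose $n$ as above.

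**Proposition 9, lower bound.** Place $k$ disjoint translates of a smooth bump of width $a/k$ in $(0,a)$. On their span, $\|g\|_{H^r}\le Ck^r\|g\|_2$. The span contains a nonzero $g$ whose moments of orders $0,2,\dots,2k-4$ vanish.

Extend $g$ evenly and put $f=e^{\beta t/2}g$, normalized in $H^r$. Then $f\in B_r^{\rm db}$ and $\|f\|_2\ge ck^{-r}$. Taylor expansion of $e^{(\beta/2-s)t}$ gives $|F(s)|\le C^k/(2k-2)!$ on $[0,\beta]$. For $k=\lceil\Lambda\rceil$ and small $\delta$, this is at most $\delta$. Both $f$ and $-f$ are then compatible with zero data, so every method errs by at least $\|f\|_2$ on one of them. ∎

## Appendix D. Auxiliary results

**Proposition 10.** *Let $z_1,\dots,z_N>0$ be distinct, and let $\sum_{k<N}d_k(\tau)z^k$ interpolate $z^\tau$ at these points. Let $X_1,\dots,X_N$ be independent with $\mathbb P(X_i\le x)=x/(x+z_i)$ for $x>0$, and sort them as $X_{(0)}\le\dots\le X_{(N-1)}$. Then*

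$$d_k(\tau)=\operatorname{sinc}(\tau-k)\;\mathbb E\,X_{(k)}^{\tau-k}\qquad(-1<\tau<N).$$

*For $-1<\tau<k$, this can be written as*

$$d_k(\tau)=-\frac{\sin\pi(\tau-k)}\pi\int_0^\infty x^{\tau-k-1}\,\mathbb P(X_{(k)}\le x)\,dx. \tag{15}$$

*Proof.* Write $W(x)=\prod_i(x+z_i)=\sum_le_lx^l$. Exactly $l$ of the $X_i$ are at most $x$ with probability $e_lx^l/W(x)$. The interpolant of $z\mapsto1/(x+z)$ is

$$\frac{W(x)-W(-z)}{(x+z)\,W(x)} .$$

Its coefficient of $z^k$ is

$$(-1)^kx^{-k-1}\sum_{l>k}\frac{e_lx^l}{W(x)}=(-1)^kx^{-k-1}\,\mathbb P(X_{(k)}\le x).$$

For $-1<\tau<0$, Euler's integral

$$z^\tau=-\frac{\sin\pi\tau}\pi\int_0^\infty\frac{x^\tau}{x+z}\,dx$$

now gives (15). By Fubini's theorem, the integral in (15) equals $\mathbb EX_{(k)}^{\tau-k}/(k-\tau)$ whenever $-1<\tau<k$.

Finally, $\mathbb P(X_{(k)}\le x)=O(x^{k+1})$ at zero and $\mathbb P(X_{(k)}>x)=O(x^{k-N})$ at infinity. So $\mathbb EX_{(k)}^{\tau-k}$ is holomorphic for $-1<\operatorname{Re}\tau<N$. Since $d_k$ is entire, the identity extends to this strip. ∎

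The next estimate is Gautschi's bound [17], which is also used in [1].

**Proposition 11.** *Let $s_i=i\beta/n$ for $0\le i\le n$, and take any $n+1$ nodes $t_j\in[-\mu,\mu]$ with gaps at least $d$. The solution of $\mathbf R\boldsymbol\alpha=\mathbf y$ satisfies*

$$\|\boldsymbol\alpha\|_\infty\le e^{2\beta\mu}\Big(\frac{2n}{\beta d}\Big)^n\|\mathbf y\|_\infty .$$

*Proof.* Put $u=e^{-\beta t/n}$ and $u_k=e^{-\beta t_k/n}$. The function $\ell_j$ is a polynomial in $u$ of degree at most $n$, and its coefficients form row $j$ of $\mathbf R^{-1}$. Since $\ell_j(t_k)=\delta_{jk}$,

$$\ell_j(t)=\prod_{k\ne j}\frac{u-u_k}{u_j-u_k}. \tag{16}$$

The absolute values of its coefficients sum to $\prod_{k\ne j}(1+u_k)/|u_j-u_k|$. It remains to use $1+u_k\le2e^{\beta\mu/n}$ and $|u_j-u_k|\ge(\beta d/n)e^{-\beta\mu/n}$. ∎
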